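# A short proof that the Lovász–Schrijver semidefinite relaxation of the stable set polytope can be nonpolyhedral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Escalante, Nasini and Tunçel showed that the Lovász–Schrijver relaxation $N_+(\hat G)$ of a certain 8-node graph $\hat G$ is not a polyhedron, by computing a curved arc on the boundary of a two-dimensional cross-section. We give a short proof of their theorem. One inclusion is a single application of the Cauchy–Schwarz inequality, and the other is an explicit system of vectors. The proof describes the whole cross-section and also yields their family of valid inequalities. By a separate argument, we show that the 6-node graphs $G_{LT}$ and $G_{EMN}$ have nonpolyhedral relaxations as well.

*Keywords:* Stable set problem; Lift-and-project; Semidefinite programming

## 1. Introduction

The lift-and-project operator $N_+$ of Lovász and Schrijver [9] tightens a linear relaxation of a 0, 1 problem by means of a positive semidefinite (PSD) matrix variable. We consider one application of it to the *fractional stable set polytope* of a graph $G=(V,E)$,

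$$\mathrm{FRAC}(G):=\{x\in[0,1]^V : x_j+x_k\le 1,\ \forall\{j,k\}\in E\}.$$

Let $\mathrm{cone}(\mathrm{FRAC}(G))$ be the cone in $\mathbb R^{\{0\}\cup V}$ generated by the vectors $\binom1x$ with $x\in \mathrm{FRAC}(G)$. Let $M_+(G)$ be the set of symmetric PSD matrices $Y$, indexed by $\{0\}\cup V$, such that

$$Ye_0=\mathrm{diag}(Y),\qquad Ye_i,\ Y(e_0-e_i)\in\mathrm{cone}(\mathrm{FRAC}(G))\quad \forall i\in V.$$

Then

$$N_+(G):=\left\{x\in\mathbb R^V:\tbinom1x=Ye_0\text{ for some }Y\in M_+(G)\right\}$$

is a convex set lying between the stable set polytope $\mathrm{STAB}(G)$ and $\mathrm{FRAC}(G)$. For $S\subseteq V$ we write $x(S):=\sum_{i\in S}x_i$.

The theta body of $G$ is a polyhedron exactly when $G$ is perfect [6]. For $N_+(G)$, the first nonpolyhedral example is due to Bianchi, Escalante, Nasini and Tunçel [3]. Their graph $\hat G$ consists of a chordless cycle on $C:=\{1,2,3,4\}$, in this order, and a clique on $K:=\{5,6,7,8\}$. The neighbors in $C$ of the nodes $5,6,7,8$ are $\{4,1\},\{1,2\},\{2,3\},\{3,4\}$, respectively. Let $z(\alpha,\beta)$ be the point with value $\alpha$ on $C$ and $\beta$ on $K$, and let

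$$A:=\{z(\alpha,\beta):0\le\beta\le\tfrac14,\ 2\alpha+\beta\le1,\ 2\alpha+2\beta\ge1\}.$$

**Theorem 1.1** ([3, Theorem 3.11 and Corollary 3.12]). *A point $z(\alpha,\beta)$ of $A$ lies in $N_+(\hat G)$ if and only if*

$$\beta\le\frac{3-\sqrt{1+8(4\alpha-1)^2}}{8}.\tag{1}$$

*Moreover, $N_+(G)$ is nonpolyhedral whenever $\hat G$ is an induced subgraph of $G$.*

The proof in [3] averages $Y$ over the automorphisms of $\hat G$, factors the characteristic polynomial of the resulting $9\times9$ matrix, and applies the Hurwitz criterion to a cubic factor. A sequence of monotonicity arguments then removes two parameters and two of the three polynomial conditions. Symmetric matrices were later used by Au and Tunçel [1] to find a region, bounded by lines and a conic, inside a cross-section of $N_+$ for another family of graphs. We know of no other proof of Theorem 1.1.

Our proof needs none of these steps. We work with the vectors of which $Y$ is the Gram matrix, as is customary for the theta body [6,8]. The following lemma is a standard restatement of the definition.

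**Lemma 1.2.** *Let $G$ have no isolated nodes. Then $x\in N_+(G)$ if and only if there are vectors $v_0$ and $v_i$ $(i\in V)$, with $\|v_0\|=1$ and $\langle v_0,v_i\rangle=\|v_i\|^2=x_i$, whose inner products $Y_{ij}:=\langle v_i,v_j\rangle$ are nonnegative and satisfy*

$$Y_{ij}+Y_{ik}\le x_i,\tag{2}$$

$$x_i+x_j+x_k-Y_{ij}-Y_{ik}\le1\tag{3}$$

*for every node $i$ and every edge $\{j,k\}$. In this case $Y_{jk}=0$ on every edge, and every clique $Q$ satisfies*

$$\Big\|v_0-\sum_{j\in Q}v_j\Big\|^2=1-x(Q).\tag{4}$$

**Proof.** PSD matrices are exactly Gram matrices. Since every node lies on an edge, the cone is defined by the nonnegativity and edge inequalities. The edge inequalities for $Ye_i$ and $Y(e_0-e_i)$ are (2) and (3). The condition $x_j-Y_{ij}\ge0$ follows from (2) for the node $j$ and an edge containing $i$. Taking $i=j$ in (2) gives $Y_{jk}=0$, and (4) follows by expanding. $\square$

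We address three questions.

Q.1. Can the curve in (1) be derived without computing eigenvalues?

Q.2. Can the valid inequalities found in [3] be obtained as directly?

Q.3. Are there examples with fewer than eight nodes, as suggested in [3]?

Sections 2, 3 and 4 answer them in this order. The proof of Theorem 1.1 is complete at the end of Section 2.

## 2. The nonpolyhedral relaxation $N_+(\hat G)$

We use three properties of $\hat G$, all immediate from its definition.

- (P1) The non-neighbors of a node of $K$ are two adjacent nodes of $C$.
- (P2) The non-neighbors of $i\in C$ are the opposite node $i^*$ of the cycle and two nodes $i',i''\in K$, both adjacent to $i^*$.
- (P3) Two adjacent nodes of $C$ have exactly one common non-neighbor in $K$. Two opposite nodes have none.

For $0\le b\le1$, define

$$\rho(b):=\sqrt{(1-b)(1-b/2)}.$$

Note that

$$1-b\le\rho(b)\le1-b/2\qquad\text{and}\qquad 1+8\rho(b)^2=(3-2b)^2.\tag{5}$$

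We begin with the upper bound, which holds for all points of $N_+(\hat G)$, symmetric or not. The idea is to apply Cauchy–Schwarz to the vectors associated with the clique inequality $x(K)\le1$ and the rank inequality $x(V)\le2$.

**Lemma 2.1.** *Let $x\in N_+(\hat G)$, $a:=x(C)$ and $b:=x(K)$. Then $b\le1$ and $a\le1+\rho(b)$.*

**Proof.** Take vectors as in Lemma 1.2 and put

$$u:=v_0-\sum_{j\in K}v_j,\qquad r:=\sum_{i\in V}v_i-2v_0.$$

By (4), $\|u\|^2=1-b$, so $b\le1$. If $a+b\le2$, then $a-1\le1-b\le\rho(b)$. So assume $a+b>2$.

Let $s:=\sum_{i\in C}Y_{ii^*}$ and $t:=\sum_{i\in C,\,j\in K}Y_{ij}$. By (P1) and (2), $\sum_{i\in C}Y_{ij}\le x_j$ for each $j\in K$. By (P2) and (2), $Y_{ii^*}+\frac12(Y_{ii'}+Y_{ii''})\le x_i$ for each $i\in C$. Summing, we obtain

$$t\le b\qquad\text{and}\qquad s+t/2\le a.$$

Expanding the inner products now gives

$$\langle u,r\rangle=a+2b-2-t\ \ge\ a+b-2\ >\ 0,$$

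$$\|r\|^2=4-3a-3b+s+2t\ \le\ 4-2a-\tfrac32b.$$

By the Cauchy–Schwarz inequality,

$$(a+b-2)^2\le(1-b)\left(4-2a-\tfrac32b\right).$$

Writing $a+b-2=(a-1)-(1-b)$, this rearranges to $(a-1)^2\le(1-b)(1-b/2)$. $\square$

For the converse we write down the vectors. Their Gram matrix is the matrix at which the optimization in [3] arrives, namely $\lambda_\alpha=\alpha-\beta/2$ and $\lambda_\beta=\beta/2$ in the notation used there. The vectors make its positive semidefiniteness automatic.

**Lemma 2.2.** *Let $a=4\alpha$ and $b=4\beta$ satisfy $0\le b\le1$ and $1\le a\le1+\rho(b)$. Then $z(\alpha,\beta)\in N_+(\hat G)$.*

**Proof.** The hypotheses and (5) give $\beta\le\alpha$ and $2\alpha+\beta\le1$. Since $(a-1)^2\le(1-b)(1-b/2)$, there are vectors $u,w$ in a plane with

$$\|u\|^2=1-b,\qquad\|w\|^2=1-b/2,\qquad\langle u,w\rangle=a-1.$$

Then $g:=(u+w)/4$ satisfies $\langle u,g\rangle=\alpha-\beta$ and $\|g\|^2=\alpha/2-3\beta/8$. Choose $v_5,\dots,v_8,h$ orthogonal to this plane and to each other, with $\|v_j\|^2=\beta$ and $\|h\|^2=\alpha/2-\beta/8$. Set

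$$v_0:=u+\sum_{j\in K}v_j,\qquad v_i:=\tfrac12(v_{i'}+v_{i''})+g+(-1)^ih\quad(i\in C).$$

We have $\|v_0\|^2=1$ and $\langle v_0,v_j\rangle=\beta$ for $j\in K$. For $i\in C$, using $\|g\|^2+\|h\|^2=\alpha-\beta/2$, we get $\langle v_0,v_i\rangle=\|v_i\|^2=\alpha$ and

$$Y_{ii^*}=\alpha-\beta/2,\qquad Y_{ii'}=Y_{ii''}=\beta/2.$$

For adjacent $i,k\in C$, (P3) gives $Y_{ik}=\beta/4+\|g\|^2-\|h\|^2=0$. The inner products on the other edges vanish by construction.

It remains to check (2) and (3) for $x=z(\alpha,\beta)$. If $i\in\{j,k\}$, then (2) is an equality and (3) reads $x_j+x_k\le1$, which holds. Let $i\notin\{j,k\}$.

The inner products of $v_i$ with the vectors of its non-neighbors are $\beta/2,\beta/2$ if $i\in K$, and $\alpha-\beta/2,\beta/2,\beta/2$ if $i\in C$. Any two of them add up to at most $x_i$, which proves (2).

If one of $i,j,k$ is in $K$, then $x_i+x_j+x_k\le2\alpha+\beta\le1$. Otherwise one of $j,k$ is $i^*$, and the left side of (3) equals $2\alpha+\beta/2\le1$. This proves (3). $\square$

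Together, the two lemmas determine the whole cross-section.

**Theorem 2.3.** *For $\alpha,\beta\ge0$, the point $z(\alpha,\beta)$ lies in $N_+(\hat G)$ if and only if*

$$4\beta\le1\qquad\text{and}\qquad4\alpha\le1+\rho(4\beta).$$

*For points of $A$, this condition is equivalent to (1).*

**Proof.** Necessity is Lemma 2.1, and sufficiency for $\alpha\ge\frac14$ is Lemma 2.2. If $\alpha<\frac14$, the point lies on the segment between $z(\frac14,\beta)\in N_+(\hat G)$ and $z(0,\beta)\in\mathrm{STAB}(\hat G)$.

On $A$ we have $4\beta\le1\le4\alpha$. Hence, by (5), the condition is equivalent to $1+8(4\alpha-1)^2\le(3-8\beta)^2$. Since $3-8\beta>0$, this is (1). $\square$

**Corollary 2.4.** *If $\hat G$ is an induced subgraph of $G$, then $N_+(G)$ is nonpolyhedral.*

**Proof.** The function $\rho$ is not piecewise linear, because $\rho(b)/(1-b)\to\infty$ as $b\to1$. So the cross-section in Theorem 2.3 is not a polygon, and $N_+(\hat G)$ is not a polyhedron.

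If $H$ is an induced subgraph of $G$, then $N_+(H)$ is a coordinate projection of $N_+(G)$. Indeed, restricting a matrix of $M_+(G)$ gives a matrix of $M_+(H)$, and padding a matrix of $M_+(H)$ with zeros gives a matrix of $M_+(G)$. Projections of polyhedra are polyhedra, so the claim follows with $H=\hat G$. $\square$

This completes the proof of Theorem 1.1.

## 3. Valid inequalities for $N_+(\hat G)$

Lovász and Schrijver [9] gave a sufficient condition for validity. An inequality with positive coefficients that is valid for $\mathrm{STAB}(G)$ is valid for $N_+(G)$ if it holds at every point of $\mathrm{FRAC}(G)$ having a coordinate equal to 1. Theorem 4.1 of [3] shows that this condition is not necessary. That theorem is the case $\tau=4\alpha_0-1\in(0,1]$ of the next one, and we use the same point $\bar x$.

**Theorem 3.1.** *Let $\tau>0$ and $\sigma:=\sqrt{1+8\tau^2}$. The inequality*

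$$4\tau\,x(C)+\sigma\,x(K)\le\tfrac32\sigma+4\tau-\tfrac12\tag{6}$$

*is valid for $N_+(\hat G)$ and is violated by $\bar x:=(1,0,\frac12,0,0,0,\frac12,\frac12)^T\in\mathrm{FRAC}(\hat G)$.*

**Proof.** With $a=x(C)$ and $b=x(K)$, inequality (6) reads $1+8\tau(a-1)\le\sigma(3-2b)$. By Lemma 2.1, Cauchy–Schwarz and (5),

$$1+8\tau(a-1)\le1+8\tau\rho(b)\le\sigma\sqrt{1+8\rho(b)^2}=\sigma(3-2b).$$

At $\bar x$ the inequality becomes $1+4\tau\le\sigma$, which is false. $\square$

## 4. Six-node graphs with nonpolyhedral $N_+(G)$

Let $G_{EMN}$ be the subgraph of $\hat G$ induced by $\{1,\dots,6\}$. Abbreviating $\{i,j\}$ to $ij$, its non-edges are $13,24,25,35,36,46$. Let $G_{LT}$ be obtained from it by deleting the edge $12$. These are the only graphs on at most six nodes with $N_+(G)\ne\mathrm{STAB}(G)$ [5,7].

The conjecture in [4] predicts that their relaxations are nonpolyhedral, and we have not seen this proved. The argument below perturbs a singular PSD matrix, a standard device (compare [2]).

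**Theorem 4.1.** *Neither $N_+(G_{LT})$ nor $N_+(G_{EMN})$ is a polyhedron.*

**Proof.** Let $G$ be either graph, and consider its clique $Q:=\{1,5,6\}$. Put $\varphi(x):=1-x(Q)$ and $\psi(x):=x(V)-2$.

Let $x\in N_+(G)$. By (4), $\varphi(x)\ge0$, and equality forces $v_0=v_1+v_5+v_6$. The non-neighbors of each node of $Q$ are contained in an edge. So, when $\varphi(x)=0$, (2) gives

$$x_2+x_3+x_4=\sum_{j\in Q}(Y_{j2}+Y_{j3}+Y_{j4})\le x(Q)=1,$$

that is, $\psi(x)\le0$. If $N_+(G)$ were a polytope, inspection of its finitely many vertices would therefore give a constant $L_0$ with $\psi\le L_0\varphi$ on $N_+(G)$. Since $N_+(G_{EMN})\subseteq N_+(G_{LT})$, it suffices to find, for every $L>1$, a point of $N_+(G_{EMN})$ with $\psi=L\varphi>0$.

For a stable set $S$ of $G_{EMN}$, let $\chi_S:=e_0+\sum_{i\in S}e_i$ and $X_S:=\chi_S\chi_S^T$. Define $Y:=W+\varepsilon Z$, where

$$W:=X_{13}+X_{25}+X_{35}+X_{36}+X_{46},$$

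$$Z:=L^2X_\emptyset-(2L^2+L)X_{\{3\}}+(L^2+L+1)X_{24}.$$

The kernel of the PSD matrix $W$ has the basis $p:=e_0-\sum_{j\in Q}e_j$ and $q:=\sum_{i\in V}e_i-2e_0$. In this basis, the quadratic form of $Z$ on the kernel has the matrix

$$\begin{pmatrix}1&L\\L&2L^2-L\end{pmatrix},$$

which is positive definite. By taking a Schur complement, $Y$ is positive definite for small $\varepsilon>0$. Also, $Ye_0=\mathrm{diag}(Y)$.

Regard the coefficient of $X_S$ in $Y$ as the weight of $S$. The entry $Y_{ij}$ is the total weight of the sets containing $i$ and $j$. After homogenizing, the slack in (2) is the total weight of the sets containing $i$ and avoiding $j,k$. The slack in (3) is the total weight of the sets avoiding $i,j,k$.

Only $\{3\}$ has negative weight, and this weight is $O(\varepsilon)$. Whenever $\{3\}$ is counted in one of these sums, so is one of $13,35,36$, which has weight 1. The only exception is (3) with $\{i,j,k\}=Q$, where the slack equals $\varepsilon$.

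Thus $Y\in M_+(G_{EMN})$ for small $\varepsilon>0$. Finally, $e_0^TYp=\varepsilon$ and $e_0^TYq=\varepsilon L$. So the point defined by $\binom1x=Ye_0/Y_{00}$ has $\psi(x)=L\varphi(x)>0$. $\square$

The projection argument of Corollary 2.4 now gives:

**Corollary 4.2.** *If $G_{LT}$ or $G_{EMN}$ is an induced subgraph of $G$, then $N_+(G)$ is nonpolyhedral.*
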